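\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Exp}{\operatorname{Exp}}

\begin{document}
\title{Identifying the service rates of a G/Mn/1 queue from its idle period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the idle period distribution of a stable G/Mn/1 queue determines its service rates, when the inter-arrival distribution $G$ is known and has a finite mean. Among rate sequences whose lower limit exceeds the arrival rate, the answer is yes if and only if the Laplace-Stieltjes transform of $G$ is not rational. If $G$ has an exponential moment, the same criterion holds among all stable rate sequences. An example shows that the criterion fails when both restrictions are dropped. In the Mn/G/1 queue with a known service distribution whose transform is not rational, the distribution of the residual service time at a given queue length $n$ determines the arrival rates at queue lengths $1,\dots,n$.
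\end{abstract}

\section{Introduction}

Consider a single server queue with a known inter-arrival distribution $G$, in which service is completed at an unknown rate $\mu_n$ when $n$ customers are present. An observer records only the lengths of the idle periods. Can she recover $\mu_1,\mu_2,\dots$? With Poisson arrivals she learns nothing, because the idle period is exponential whatever the rates are. With phase-type arrivals she learns at most the distribution of the arrival phase at the moment the system empties, which is a finite list of numbers.

We show that, under mild tail conditions, finite dimensionality of this kind is the only obstruction. Suppose that the Laplace-Stieltjes transform (LST) of $G$ is not rational. If $\liminf\mu_n$ exceeds the arrival rate, or if $G$ has an exponential moment, then no other stable rate sequence produces the same idle period distribution. Neither condition is needed for Pareto, lognormal or Weibull inter-arrival times, but we construct a distribution $G$ for which the conclusion fails without them. Thus, for gamma inter-arrival times of shape $2.01$, the idle period determines every rate. For shape $2$, it does not determine a single rate of the G/M/1 queue. The phase-type distributions, which are commonly used in place of general ones, all lie on the exceptional side.

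The question is prompted by Oz, Adan and Haviv \cite{OAH}. They derive a recursion for the distributions $R_n$ of the residual inter-arrival time at departures that leave $n$ customers behind, where $R_0$ is the idle period distribution. They also note that the recursion can be inverted when the rates are known. Our point is that, in the cases above, the rates need not be known, since $R_n$ itself determines the rate needed for the next step.

The direct problem of computing the idle period distribution is treated in \cite{ABP,LP} for the G/M/1 queue and a variant of it. Inverse problems for queues are surveyed in \cite{ANT,BKV}. State dependent rates are usually inferred from the queue length process, as in \cite{DW,Wolff}. For birth and death processes and for diffusions, there is a spectral theory that relates the coefficients to passage time distributions \cite{BC,KM}. In a queue, the passage time is the busy period, which our observer does not see. Closest in method is the theorem of Kwa\'snicki \cite{Kw} that a random walk is determined by its upward space-time Wiener-Hopf factor. We use the continuation argument of his Lemma~4, a relative of the pseudocontinuation of \cite{DSS}. That argument alone allows many non-rational transforms, and most of our work goes into estimates on the queue which exclude them. We are not aware of an earlier result on identifying state dependent rates from the idle period.

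Section~\ref{prelim} expresses the idle period distribution as a convolution. Section~\ref{main} proves the identification theorem. Section~\ref{rat} proves the converse for rational transforms, and Section~\ref{heavy} contains the heavy-tailed counterexample. Section~\ref{dual} treats the Mn/G/1 queue, and Section~\ref{summ} is a summary.

\section{Preliminaries}\label{prelim}

Throughout, $G$ is a distribution on $(0,\infty)$ with finite mean $1/\lambda$, tail $\bar G=1-G$ and LST $G^*$, and $A$ is a random variable with distribution $G$. A star also denotes the Laplace transform of a function on $(0,\infty)$, and such functions are taken to be zero on $(-\infty,0]$. We write $\Exp(u)$ for the exponential distribution with rate $u$, $e_u$ for its density and
\[
z_u(s)=\frac{u}{u+s}
\]
for its LST. As in \cite{OAH}, $D_{u,F}$ is the distribution of $X-Y$ given $X>Y$, where $X\sim F$ and $Y\sim\Exp(u)$ are independent.

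Let $\mu=(\mu_1,\mu_2,\dots)$ be a sequence of positive finite service rates. Let $w_k$ be the expected number of arrivals in a busy period who find $k$ customers, so that $w_0=1$. Then $W=\sum_{k\ge0}w_k$ is the expected number of customers in a busy period. We call $\mu$ \emph{stable} if $W<\infty$, that is, if the queue length at arrival instances is positive recurrent. In that case $R_0$ denotes the idle period distribution, and we put
\begin{equation}\label{fdef}
f=\sum_{k\ge1}w_{k-1}\,e_{\mu_1}*\dots*e_{\mu_k},\qquad
f^*(s)=\sum_{k\ge1}w_{k-1}\prod_{j=1}^k z_{\mu_j}(s),\quad \re s\ge0 .
\end{equation}
The function $f$ is nonnegative and its integral is $W$. For the shifted sequence $\mu^{(n)}=(\mu_{n+1},\mu_{n+2},\dots)$, the corresponding objects are denoted by $w_k^{(n)}$, $W^{(n)}$, $R_n$ and $f_n$. By Section~5 of \cite{OAH}, this $R_n$ is the conditional residual distribution mentioned in the introduction.

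The following lemma puts the results of that section in the form we need. We include a direct proof.

\begin{lemma}\label{basic}
The sequence $\mu$ is stable if and only if $\mu^{(1)}$ is. If it is, then
\begin{equation}\label{wprod}
w_k=c_1\cdots c_k,\qquad c_k=\frac{G^*(\mu_k)}{1-R_k^*(\mu_k)},
\end{equation}
\begin{equation}\label{frec}
f^*=z_{\mu_1}\,(1+c_1f_1^*),
\end{equation}
and
\begin{equation}\label{tail}
1-R_0(y)=\int_0^\infty f(t)\,\bar G(t+y)\,dt,\qquad y\ge0 .
\end{equation}
The distribution $R_0$ has the density
\begin{equation}\label{dens}
r_0(y)=\int f(x-y)\,dG(x)=\int_{(y,\infty)}\mu_1e^{-\mu_1(x-y)}\,d(G+c_1R_1)(x),\qquad y>0 .
\end{equation}
Moreover, $G$, $R_0$ and $\mu_1$ determine $R_1$.
\end{lemma}

\begin{proof}
An arrival who finds one customer starts an excursion above level $1$, which is a copy of a busy period for $\mu^{(1)}$. A busy period contains a first excursion with probability $G^*(\mu_1)>0$, so $W<\infty$ implies $W^{(1)}<\infty$. Conversely, let $W^{(1)}<\infty$. Each excursion ends with a residual inter-arrival time of distribution $R_1$, so it is followed by another excursion in the same busy period with probability $R_1^*(\mu_1)<1$. The expected number of excursions is therefore $c_1$. Wald's identity gives $w_{k+1}=c_1w_k^{(1)}$, from which stability of $\mu$, \eqref{wprod} and \eqref{frec} follow.

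An arrival who finds $k-1$ customers starts a fresh inter-arrival time $A$. Without further arrivals, the system would empty after an independent time $S_k$ with density $e_{\mu_1}*\dots*e_{\mu_k}$. This arrival is the last one of the busy period, and is followed by an idle period longer than $y$, exactly when $A>S_k+y$. Summing over the arrivals of a busy period gives \eqref{tail} and the first expression in \eqref{dens}. Substituting $f=e_{\mu_1}+c_1e_{\mu_1}*f_1$ gives the second.

By \eqref{dens}, $e^{-\mu_1y}r_0(y)/\mu_1$ is the tail of the measure $e^{-\mu_1x}\,d(G+c_1R_1)(x)$. Hence $G$, $R_0$ and $\mu_1$ determine $c_1R_1$, and normalization yields $R_1$.
\end{proof}

In the notation of \cite{OAH}, equation \eqref{dens} is their recursion
\begin{equation}\label{OAHrec}
R_0=(1-G^*(\mu_1))\,D_{\mu_1,G}+G^*(\mu_1)\,D_{\mu_1,R_1}.
\end{equation}

\begin{example}\label{gm1}{\bf Constant rates.}
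Let $\mu_n=\kappa>\lambda$ for all $n$. It is classical that $w_k=\sigma^k$, where $\sigma$ is the root in $(0,1)$ of $\sigma=G^*(\kappa(1-\sigma))$. With $\eta=\kappa(1-\sigma)$ we get
\begin{equation}\label{const}
f^*(s)=\frac{\kappa}{s+\eta},\qquad R_0=D_{\eta,G},\qquad
\kappa=\chi(\eta):=\frac{\eta}{1-G^*(\eta)} .
\end{equation}
Since $1/\chi(\eta)=\int_0^\infty e^{-\eta t}\bar G(t)\,dt$, the function $\chi$ has a positive derivative and maps $(0,\infty)$ onto $(\lambda,\infty)$.
\end{example}

\section{Identification in the G/Mn/1 queueing model}\label{main}

We need to control $f^*$ on the whole boundary of the right half-plane. The three parts of the next lemma deal with infinity, with the nonzero imaginary points and with the origin. Part (b) holds with no bounds on the rates and no tail assumption on the queue length.

\begin{lemma}\label{cont}
\begin{enumerate}
\item[(a)] If $\mu$ is stable, then $sf^*(s)\to\mu_1$ as $|s|\to\infty$ in $\re s\ge0$.
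\item[(b)] If $\mu$ is stable, then $f^*$ extends holomorphically to a neighborhood of $i\omega$ for every real $\omega\neq0$.
\item[(c)] If $\liminf\mu_n>\lambda$, then $\mu$ is stable and $\int_0^\infty e^{\varepsilon t}f(t)\,dt<\infty$ for some $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{fdef}, $|f_1^*(s)|\le W^{(1)}|z_{\mu_2}(s)|\to0$. Now use \eqref{frec}.

(b) Put $b(u)=\min(1,u)$. Choose $t_0>0$ with $\bar G(2t_0)>0$, and let $\gamma=\bar G(2t_0)(1-e^{-t_0})^2$. Let $E_j\sim\Exp(\mu_j)$ be independent of each other and of $A$. Keeping only the first term of $f_k$ in \eqref{dens}, we see that $R_k$ dominates, as a measure on $(0,\infty)$, the law of $A-E_{k+1}$. Since $1-e^{-ut_0}\ge(1-e^{-t_0})b(u)$, this gives
\[
1-R_k^*(\mu_k)\ge P(E_k+E_{k+1}<A)\ge\gamma\,b(\mu_k)\,b(\mu_{k+1}).
\]
By \eqref{wprod},
\[
w_{k-1}\le\frac1{b(\mu_k)}\prod_{j<k}\beta(\mu_j),\qquad\text{where}\quad
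\beta(u)=\frac{G^*(u)}{\gamma\,b(u)^2}.
\]
We interpolate between this bound and $w_{k-1}\le W$. For $0<\alpha<1/2$ we have $w_{k-1}\le W w_{k-1}^\alpha$, so the $k$th term of the series for $f^*(s)$ has modulus at most
\begin{equation}\label{term}
W\,\frac{|z_{\mu_k}(s)|}{b(\mu_k)}\prod_{j<k}\beta(\mu_j)^\alpha\,|z_{\mu_j}(s)| .
\end{equation}

Fix $M\ge1$ with $G^*(M)\le\gamma/2$. Since $|z_u(i\omega)|<1$ for $0\le u\le M$, there are $\rho<1$ and a closed disc $U$, centered at $i\omega$ and disjoint from the real axis, such that $|z_u(s)|\le\rho$ for $u\le M$ and $s\in U$. There is also a constant $C$ such that
\[
\frac{|z_u(s)|}{b(u)}=\frac{\max(1,u)}{|u+s|}\le C,\qquad u>0,\ s\in U .
\]
For $u\le M$ and $s\in U$ we obtain
\[
\beta(u)^\alpha|z_u(s)|\le(C^2/\gamma)^\alpha\rho^{1-2\alpha},
\]
and we fix $\alpha$ so small that the right hand side is less than $1$. For $u>M$ we have $\beta(u)\le1/2$. Also, $|u+s|\,|s|\ge|\im((u+s)\bar s)|=u\,|\im s|$. Hence
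\[
\beta(u)^\alpha|z_u(s)|\le2^{-\alpha}\,\frac{|s|}{|\im s|},
\]
and after shrinking $U$ this too is bounded by a constant less than $1$. Thus \eqref{term} decays geometrically in $k$, uniformly on $U$, and the series defines the required extension.

(c) Choose $\kappa>\lambda$ and $N$ such that $\mu_n\ge\kappa$ for $n>N$. The queue with rates $\mu^{(N)}$ can be coupled, using the same arrivals, so that it is never longer than the queue of Example~\ref{gm1}. Therefore $\sum_{j\ge k}w_j^{(N)}\le\sum_{j\ge k}\sigma^j$. By Lemma~\ref{basic}, $\mu$ is stable and $w_k=O(\sigma^k)$. With $u=\inf_n\mu_n>0$, we get $\int e^{\varepsilon t}f(t)\,dt\le\sum_k w_{k-1}(1-\varepsilon/u)^{-k}$, which is finite for small $\varepsilon$.
\end{proof}

The next lemma allows us to impose a tail condition on only one of the two queues being compared. Its proof adapts the classical argument that derives moments from the behavior of a characteristic function near the origin, see \cite{Lukacs}.

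\begin{lemma}\label{flat}
Let $f$ and $\tilde f$ be nonnegative integrable functions on $(0,\infty)$ that are not almost everywhere equal. Assume that $\int e^{\varepsilon t}f(t)\,dt<\infty$ for some $\varepsilon>0$. Then there is an integer $d\ge1$ such that $|f^*(s)-\tilde f^*(s)|\ge|s|^d$ for all sufficiently small $s$ with $\re s\ge0$.
\end{lemma}

\begin{proof}
Otherwise there are nonzero points $s_j=x_j+iy_j\to0$, with $x_j\ge0$, such that
\begin{equation}\label{flatseq}
f^*(s_j)-\tilde f^*(s_j)=O(|s_j|^d)\quad\text{for every } d .
\end{equation}
In particular, $f^*(0)=\tilde f^*(0)$. Since $f^*$ is holomorphic at $0$ with real Taylor coefficients,
\[
\int_0^\infty(1-e^{-x_jt}\cos y_jt)\,\tilde f(t)\,dt
=\re\bigl(f^*(0)-f^*(s_j)\bigr)+O(|s_j|^2)=O(x_j+y_j^2).
\]
The factor $1-e^{-x_jt}\cos y_jt$ is nonnegative, and for fixed $t$ it equals $x_jt+y_j^2t^2/2+o(x_j+y_j^2)$. Dividing by $x_j+y_j^2$ and applying Fatou's lemma, we get $\int\min(t,t^2/2)\tilde f(t)\,dt<\infty$.

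It follows that $F(t)=\int_t^\infty f$ and $\tilde F(t)=\int_t^\infty\tilde f$ are nonnegative and integrable. Moreover, $F$ has an exponential moment and $F^*-\tilde F^*=-(f^*-\tilde f^*)/s$. So the pair $F,\tilde F$ again satisfies \eqref{flatseq}, and the argument can be repeated indefinitely. After $n$ repetitions, equality of the transforms at $0$ reads $\int t^nf(t)\,dt=\int t^n\tilde f(t)\,dt$. A finite measure with an exponential moment is determined by its moments, so $f=\tilde f$ almost everywhere, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{ident}
Assume that $G^*$ is not a rational function. Let $\mu$ and $\tilde\mu$ be stable rate sequences which, with inter-arrival distribution $G$, have the same idle period distribution. Then $\mu=\tilde\mu$, provided that at least one of the following holds:
\begin{enumerate}
\item[(i)] $\liminf\mu_n>\lambda$;
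\item[(ii)] $\int e^{\varepsilon x}\,dG(x)<\infty$ for some $\varepsilon>0$;
\item[(iii)] $G$ does not have a density that is the restriction to $(0,\infty)$ of an entire function of exponential type.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\mu\neq\tilde\mu$. By the last assertion of Lemma~\ref{basic}, deleting a common first rate leaves two stable sequences with the same idle period distribution. It also preserves (i). We may therefore assume that $\mu_1\neq\tilde\mu_1$. Let $\phi=f-\tilde f$. By Lemma~\ref{cont}(a),
\begin{equation}\label{lower}
|\phi^*(s)|\ge\frac{|\mu_1-\tilde\mu_1|}{2|s|}\qquad\text{for all large $s$ with }\re s\ge0 .
\end{equation}

The function $\psi(y)=\int\phi(x-y)\,dG(x)$ is integrable on $\mathbb R$, and by \eqref{dens} it vanishes almost everywhere on $(0,\infty)$. Hence $\Psi(s)=\int_{-\infty}^0e^{-sy}\psi(y)\,dy$ is bounded and continuous on $\re s\le0$, holomorphic on $\re s<0$, and satisfies
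\begin{equation}\label{glue}
\Psi(s)=G^*(s)\,\phi^*(-s),\qquad\re s=0 .
\end{equation}
Define
\[
\Gamma(s)=\begin{cases}G^*(s),&\re s\ge0,\\ \Psi(s)/\phi^*(-s),&\re s<0.\end{cases}
\]
By \eqref{lower}, $\phi^*$ is not identically zero, so $\Gamma$ is meromorphic in the open left half-plane.

Let $\omega\neq0$ be real. By Lemma~\ref{cont}(b), $\phi^*(-s)$ is holomorphic in a disc around $i\omega$. Consider the function that equals $G^*(s)\phi^*(-s)$ on the right half of this disc and $\Psi(s)$ on the left half. It is continuous by \eqref{glue}, and hence holomorphic by Morera's theorem. Dividing it by $\phi^*(-s)$, we conclude that $\Gamma$ is meromorphic on $\mathbb C\setminus\{0\}$.

By \eqref{lower} and $|G^*|\le1$, outside a large disc $\Gamma$ has no poles and is $O(|s|)$. So it has at worst a pole at infinity. Since it tends to $0$ along the positive axis, it is in fact holomorphic at infinity and vanishes there. Thus $\Gamma(s)=\sum_{n\ge0}g_ns^{-n-1}$ for large $|s|$, with $|g_n|\le L^{n+1}$ for some $L$. The function $g(x)=\sum_n g_nx^n/n!$ is entire of exponential type, and its Laplace transform equals $G^*(s)$ for large real $s$. Hence $g$ is a density of $G$. This is a contradiction in case (iii).

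It remains to examine the origin. In case (i), Lemmas~\ref{cont}(c) and~\ref{flat} show that in a punctured neighborhood of $0$ the function $\Gamma$ has no poles and is $O(|s|^{-d})$. In case (ii), $G^*$ is holomorphic on $\re s>-\varepsilon$, and by the identity theorem it coincides with $\Gamma$ in a punctured neighborhood of $0$. In both cases $\Gamma$ is meromorphic on the whole Riemann sphere. It is therefore rational, contrary to the assumption.
\end{proof}

\begin{example}{\bf Common distributions.}
Condition (iii) holds for every distribution with an atom or with bounded support, for gamma distributions of non-integer shape, for Weibull distributions of shape other than $1$, and for lognormal and finite-mean Pareto distributions. It implies that $G^*$ is not rational. For all of these, the idle period determines the rates among all stable sequences. In particular, the distribution of the periods in which a stable G/M/c system is empty determines both the number of servers and their speed.
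\end{example}

\begin{example}{\bf D/Mn/1 model.}
For constant inter-arrival times, say equal to $1$, the reconstruction is explicit. Let $r_n$ be the density \eqref{dens} of $R_n$. That formula gives $r_0(1-)=\mu_1$, $r_0(0+)=\mu_1c_1$ and $r_0'=\mu_1r_0-\mu_1c_1r_1$ on $(0,1)$. Hence
\[
\mu_{n+1}=r_n(1-),\qquad r_{n+1}=\frac{\mu_{n+1}r_n-r_n'}{r_n(0+)}\ \text{ on }(0,1),\qquad n\ge0 .
\]
Here each rate is read from a jump of a density. Theorem~\ref{ident} also covers smooth distributions, for which there is no such jump.
\end{example}

\begin{remark}
Knowledge of $G$ is essential. Let $H=\int_1^2\Exp(\theta)\,d\theta$, and for $\eta>0$ let $G_\eta$ be proportional to $\int_1^2(\theta+\eta)\Exp(\theta)\,d\theta$. By \eqref{const}, the G/M/1 queue with inter-arrival distribution $G_\eta$ and service rate $\eta+3/2$ has idle period distribution $H$, whatever $\eta$ is. This is an instance of the inversion of $F\mapsto D_{\eta,F}$ in Section~3 of \cite{OAH}.
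\end{remark}

\begin{remark}\label{coupling}
If two stable sequences share their first $n$ rates, their busy periods can be coupled until an arrival finds $n$ customers. This happens with probability at most $w_n$, so the two idle period distributions are within $w_n$ in total variation. Rates at rarely visited levels are therefore hard to estimate even when they are identifiable.
\end{remark}

\section{Rational transforms}\label{rat}

In this section $G^*$ is rational, that is, $G$ is matrix-exponential \cite{BN}. Let $-\theta_j$ be the poles of $G^*$ and $m_j$ their multiplicities. We call $m=\sum_jm_j$ the degree of $G^*$. Then $\re\theta_j>0$ and $\bar G(t)=\sum_jQ_j(t)e^{-\theta_jt}$, where $Q_j$ is a polynomial of degree less than $m_j$.

Fix a real polynomial $q$, of degree $d+1$, that is divisible by $q_G(s)=\prod_j(s-\theta_j)^{m_j}$ and has all its zeros in $\re s\ge0$. Here we need only $q=q_G$, but the next section uses additional zeros. Every real rational function $x$ with poles in $(-\infty,0)$ has a residue class $[x]$ in $\mathcal A=\mathbb R[s]/(q)$. This class records the values of $x$ at the zeros of $q$, together with the appropriate derivatives at multiple zeros. Define a real linear functional on $\mathcal A$, and an affine space of dimension $d$, by
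\[
\ell([x])=\sum_j\bigl(Q_j(-\tfrac{d}{ds})\,x\bigr)(\theta_j),\qquad\mathcal H=\{a\in\mathcal A:\ell(a)=1\}.
\]
If $x=\phi^*$, then $\ell([x])=\int\phi(t)\bar G(t)\,dt$. In particular, $\ell([z_u])=1-G^*(u)$.

We call $\mu$ \emph{eventually constant} if there are $\kappa>\lambda$ and $N$ such that $\mu_n=\kappa$ for all $n>N$. Such a sequence is stable. By \eqref{frec} and \eqref{const}, its $f^*$ is rational with poles in $(-\infty,0)$. By \eqref{tail}, $[f^*]$ belongs to $\mathcal H$ and determines $R_0$. Applying $\ell$ to \eqref{frec} gives $c_1\ell([z_{\mu_1}f_1^*])=G^*(\mu_1)>0$, and hence
\begin{equation}\label{Tmap}
[f^*]=T_{\mu_1}([f_1^*]),\qquad\text{where}\quad
T_u(a)=[z_u]\left(1+\frac{G^*(u)}{\ell([z_u]a)}\,a\right).
\end{equation}
Wherever its denominator is nonzero, $T_u$ maps $\mathcal H$ into $\mathcal H$ and is smooth in $(u,a)$. It is a local diffeomorphism there, because it has a smooth left inverse: divide by $[z_u]$, subtract $1$, and normalize so that $\ell=1$.

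\begin{lemma}\label{rank}
Let $\mu_n=\kappa>\lambda$ for all $n>N$. If the rates $\mu_{N+1},\dots,\mu_{N+d}$ are varied and all others are kept fixed, then the map $(\mu_{N+1},\dots,\mu_{N+d})\mapsto[f^*]\in\mathcal H$ is a local diffeomorphism at $(\kappa,\dots,\kappa)$.
\end{lemma}

\begin{proof}
There is nothing to prove if $d=0$. Since the maps $T_u$ are local diffeomorphisms, we may assume that $N=0$. Put $z=z_\kappa$ and $x=\kappa/(s+\eta)$, so that $x=z(1+\sigma x)$. Let $v_n=\partial f^*/\partial\mu_n$ and $\gamma_n=\partial c_1/\partial\mu_n$, evaluated at the constant sequence. These derivatives exist by \eqref{Tmap} and \eqref{frec}. As $\partial z_u/\partial u=z_u(1-z_u)/u$, differentiating \eqref{frec} gives
\[
v_1=x\left(\frac{1-z}{\kappa}+\gamma_1z\right),\qquad v_{n+1}=z\,(\sigma v_n+\gamma_{n+1}x).
\]
If $\gamma_1=1/\kappa$, then $v_1=x/\kappa$. This is impossible, because $\ell([v_1])=0$ while $\ell([x])=1$. By induction, $v_n=xP_n(z)$ for a polynomial $P_n$ of degree exactly $n$.

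A nontrivial linear combination of $v_1,\dots,v_d$ is therefore of the form
\[
\frac{P(s)}{(s+\eta)(s+\kappa)^d},
\]
with $P$ a nonzero polynomial of degree at most $d$. Such a $P$ is not divisible by $q$. So $[v_1],\dots,[v_d]$ are linearly independent, and the inverse function theorem applies.
\end{proof}

The lemma shows that any small change in the first rates can be offset exactly by changing $m-1$ later ones.

\begin{theorem}\label{nonident}
Let $G^*$ be rational of degree $m$, and let $\mu_n=\kappa>\lambda$ for all $n>N$. Every vector $(\tilde\mu_1,\dots,\tilde\mu_N)$ sufficiently close to $(\mu_1,\dots,\mu_N)$ extends to a stable sequence $\tilde\mu$, with $\tilde\mu_n=\kappa$ for $n\ge N+m$, that has the same idle period distribution as $\mu$. In particular, the idle period distribution of an eventually constant sequence determines none of its rates.
\end{theorem}

\begin{proof}
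Take $q=q_G$, so that $d=m-1$. By Lemma~\ref{rank} and the implicit function theorem, the equation $[\tilde f^*]=[f^*]$ can be solved for $\tilde\mu_{N+1},\dots,\tilde\mu_{N+m-1}$ near $\kappa$. Equal classes give equal idle period distributions. The last assertion follows because $N$ can be taken arbitrarily large.
\end{proof}

Theorems~\ref{ident} and~\ref{nonident} combine into the following characterization.

\begin{corollary}
For a distribution $G$ on $(0,\infty)$ with finite mean $1/\lambda$, the following are equivalent:
\begin{enumerate}
\item[(a)] $G^*$ is not rational;
\item[(b)] the map $\mu\mapsto R_0$ is injective on the sequences with $\liminf\mu_n>\lambda$;
\item[(c)] some, or equivalently every, constant sequence $\kappa>\lambda$ shares its idle period distribution with no other stable sequence.
\end{enumerate}
If $G$ has an exponential moment, these are also equivalent to injectivity of $\mu\mapsto R_0$ on all stable sequences.
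\end{corollary}

\section{A heavy-tailed counterexample}\label{heavy}

Without (i) or (ii), the proof of Theorem~\ref{ident} leaves room for poles of $G^*$ that accumulate at the origin. We show that identification can indeed fail in this way. The tool is a nearly critical service rate placed at very high levels. It adds little mass to $f$ but greatly increases its first moment.

\begin{lemma}\label{far}
Let $G$ be a finite mixture of exponential distributions, and let $\kappa=\chi(\eta)$ with $\eta>0$. There are eventually constant sequences $\nu^L$, $L\ge1$, such that the functions $h_L$ associated with them by \eqref{fdef} satisfy, as $L\to\infty$,
\[
h_L^*(s)\to\frac{\kappa}{s+\eta}\quad\text{for every }s\ge0,\qquad\int_0^\infty t\,h_L(t)\,dt\to\infty .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be as in Example~\ref{gm1}, and put $R=D_{\eta,G}$ and $\xi=\sigma^{2L/3}$. Take $\nu^L_n=\kappa$ for $n\le L$ and $\nu^L_n=\chi(\xi)$ for $n>L$. In this proof $R_k$, $c_k$ and $w_k$ refer to $\nu^L$.

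By Remark~\ref{coupling}, $|R_k^*(\kappa)-R^*(\kappa)|\le\sigma^{L-k}$ for $1\le k\le L$. By \eqref{tail}, every idle period distribution is a mixture of the distributions $\Exp(\theta_j)$ that make up $G$. So $1-R_k^*(\kappa)$ and $1-R^*(\kappa)$ are both at least $\delta=\min_j\kappa/(\kappa+\theta_j)$. Since $c_k/\sigma=(1-R^*(\kappa))/(1-R_k^*(\kappa))$, we get $|\log(c_k/\sigma)|\le\sigma^{L-k}/\delta$, and therefore
\begin{equation}\label{wclose}
\left|\log\frac{w_k}{\sigma^k}\right|\le\frac{\sigma^{L-k}}{\delta(1-\sigma)},\qquad0\le k\le L .
\end{equation}
By \eqref{frec} and \eqref{const},
\[
h_L^*(s)=\sum_{k=1}^Lw_{k-1}z_\kappa(s)^k+w_L\,z_\kappa(s)^L\,\frac{\chi(\xi)}{s+\xi}.
\]
By \eqref{wclose} and dominated convergence, the sum tends to $\kappa/(s+\eta)$. Since $\chi(\xi)\to\lambda$, the last term is at most $w_L\chi(\xi)/\xi=O(\sigma^{L/3})$. That term contributes at least $w_L\chi(\xi)/\xi^2$ to the first moment of $h_L$, and this is of exact order $\sigma^{-L/3}$.
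\end{proof}

\begin{theorem}\label{counter}
There is a countable mixture $G$ of exponential distributions, with all moments finite and $G^*$ not rational, for which two different stable rate sequences have the same idle period distribution.
\end{theorem}

\begin{proof}
We call $(G,\mu,\tilde\mu)$ a \emph{match of order $J$} if
\begin{itemize}
\item $G=\sum_{j=1}^Jp_j\Exp(\theta_j)$, with all $p_j>0$ and $1=\theta_1>\dots>\theta_J>0$;
\item $\mu$ and $\tilde\mu$ are eventually constant and $\mu_1\neq\tilde\mu_1$;
\item $\Delta=f^*-\tilde f^*$ vanishes at $0,\theta_1,\dots,\theta_J$.
\end{itemize}
The two queues of a match have the same $W=f^*(0)$ and, by \eqref{tail}, the same idle period distribution. A match of order $1$ is given by $G=\Exp(1)$, $\mu=(2,2,2,\dots)$ and $\tilde\mu=(3,\frac32,\frac32,\dots)$. Indeed, both queues have $W=2$, and $f^*(1)=\tilde f^*(1)=1$ by \eqref{tail}. We turn a match of order $J$ into one of order $J+1$ in two steps, neither of which changes the first $J$ rates of either sequence.

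\emph{Step 1: creating a new zero of $\Delta$.} The rational function $\Delta$ is nonzero by Lemma~\ref{cont}(a). Choose $s_0\in(0,\theta_J/2)$ with $\Delta(s_0)\neq0$. We describe both steps for the case $\Delta(s_0)>0$. In the other case, $\tilde\mu$ is modified in place of $\mu$.

Take $q(s)=s(s-s_0)q_G(s)$, so that $d=J+1$ and a class in $\mathcal A$ is just the list of values at $0,s_0,\theta_1,\dots,\theta_J$. Choose $N\ge J$ such that $\mu_n=\kappa$ for $n>N$. By Lemma~\ref{far}, $[h_L^*]\to[\kappa/(s+\eta)]$ in $\mathcal H$. By Lemma~\ref{rank} and the implicit function theorem, for large $L$ there are $u_1,\dots,u_d$, tending to $\kappa$ as $L\to\infty$, such that
\[
T_{\mu_1}\circ\dots\circ T_{\mu_N}\circ T_{u_1}\circ\dots\circ T_{u_d}([h_L^*])=[f^*].
\]
Replace $\mu$ by $(\mu_1,\dots,\mu_N,u_1,\dots,u_d,\nu_1^L,\nu_2^L,\dots)$. This leaves the values of $\Delta$ at the zeros of $q$ unchanged. As $L\to\infty$, the new $w_{N+d}=c_1\cdots c_{N+d}$ tends to its old, positive value. The first moment of the new $f$ is at least $w_{N+d}\int t\,h_L(t)\,dt$, so it tends to infinity. Fix $L$ so large that $\Delta'(0)<0$. Since $\Delta(0)=0$ and $\Delta(s_0)>0$, the new $\Delta$ has a zero $\theta_{J+1}\in(0,s_0)$.

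\emph{Step 2: adding a phase.} Now take $q(s)=s(s-\theta_{J+1})q_G(s)$, and consider
\[
G_p=(1-p)\,G+p\Exp(\theta_{J+1}).
\]
The functional $\ell$ that belongs to $G_p$ is
\[
\ell_p([x])=(1-p)\sum_{j=1}^Jp_j\,x(\theta_j)+p\,x(\theta_{J+1}).
\]
For small $p$, the final rates of both sequences still exceed the arrival rate. The maps \eqref{Tmap}, and the root $\eta$ of $\chi(\eta)=\kappa$ for each final rate $\kappa$, are smooth in $p$ near $0$. Hence so are the values of $f^*$ and $\tilde f^*$ at the zeros of $q$.

At $p=0$, the values at the $J+1$ points $0,\theta_2,\dots,\theta_{J+1}$ are affine coordinates on $\mathcal H$, because $p_1>0$. Apply Lemma~\ref{rank} to $J+1$ consecutive rates in the constant part of $\mu$, beyond index $J$. By the implicit function theorem, for small $p>0$ these rates can be adjusted, continuously in $p$, so that $\Delta$ still vanishes at those $J+1$ points. Since $\ell_p([\Delta])=1-1=0$, it then vanishes at $\theta_1$ too. We have obtained a match of order $J+1$. We choose $p$ so small that $p\le2^{-J}\theta_{J+1}^{\,J}$ and that $W$ increases by at most $2^{-J}$.

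\emph{The limit.} We now have matches $(G_J,\mu^J,\tilde\mu^J)$ of all orders, with $W\le3$. Each rate is changed only finitely often, so there are limiting sequences $\mu$ and $\tilde\mu$, with $\mu_1=2$ and $\tilde\mu_1=3$. By the choice of $p$, the distributions $G_J$ converge in total variation to a mixture $G$ that has all moments finite and gives positive weight to every $\Exp(\theta_j)$. As $\theta_j\downarrow0$, the function $G^*$ has a pole at every $-\theta_j$ and is not rational.

Let $B$ be the number of customers in a busy period for $(G,\mu)$, and $B_J$ the same number for $(G_J,\mu^J)$. Only the first $k$ rates are used during the first $k$ inter-arrival times. Hence, for $J\ge k$, the two queues can be coupled over these times, except on an event of probability at most $k\|G_J-G\|_{TV}$. So $P(B_J>k)\to P(B>k)$, and Fatou's lemma gives $EB\le3$. Thus $\mu$ is stable. The same coupling shows that the two idle period distributions differ by at most $k\|G_J-G\|_{TV}+P(B>k)$ in total variation. Letting $J\to\infty$ and then $k\to\infty$, we see that the idle period distribution of $(G_J,\mu^J)$ converges to that of $(G,\mu)$. All of this applies to $\tilde\mu$ as well, so $\mu$ and $\tilde\mu$ have the same idle period distribution.
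\end{proof}

\section{The Mn/G/1 queueing model}\label{dual}

Now let $G$ be the service time distribution of a stable single server queue, in which customers arrive at rate $\lambda_n>0$ when $n$ are present. Let $V_n$ be the distribution of the residual service time seen by an arrival who finds $n$ customers. These distributions were studied by Kerner \cite{Kerner}. In the form given in Section~6 of \cite{OAH}, they satisfy
\begin{equation}\label{Vrec}
V_1=D_{\lambda_1,G},\qquad
V_n=(1-G^*(\lambda_n))\,D_{\lambda_n,G}+G^*(\lambda_n)\,D_{\lambda_n,V_{n-1}},\quad n\ge2 .
\end{equation}
Thus $V_n$ depends only on $G$ and $\lambda_1,\dots,\lambda_n$. In this model no tail condition is needed beyond the finite mean of $G$.

\begin{theorem}
Fix $G$ and $n\ge1$. If $G^*$ is not rational, then the map $(\lambda_1,\dots,\lambda_n)\mapsto V_n$ is injective on $(0,\infty)^n$. If $G^*$ is rational of degree $m\le n$, then this map is not injective.
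\end{theorem}

\begin{proof}
Comparing \eqref{Vrec} with \eqref{OAHrec} and \eqref{const}, we see that $V_n$ is the idle period distribution of the G/Mn/1 queue with inter-arrival distribution $G$ and the eventually constant service rates
\[
\lambda_n,\ \lambda_{n-1},\ \dots,\ \lambda_2,\ \chi(\lambda_1),\ \chi(\lambda_1),\ \dots
\]
If $G^*$ is not rational, then $V_n$ determines this sequence by Theorem~\ref{ident}(i). Since $\chi$ is injective, it determines $\lambda_1,\dots,\lambda_n$.

If $G^*$ is rational, take $q=q_G$. Then $V_n$ is a function of the point $[f^*]\in\mathcal H$, which depends continuously on $(\lambda_1,\dots,\lambda_n)$ by \eqref{Tmap}. The dimension of $\mathcal H$ is $m-1<n$, so by invariance of domain this dependence is not injective.
\end{proof}

\section{Summary}\label{summ}

For a known inter-arrival distribution, the idle period of a G/Mn/1 queue determines all the service rates exactly when the inter-arrival LST is not rational. We proved this among rate sequences whose lower limit exceeds the arrival rate, and among all stable sequences when the inter-arrival time has an exponential moment. A parallel statement holds for the conditional residual service times of the Mn/G/1 queue. Without the tail conditions, identification can fail for a non-rational LST. The proof of Theorem~\ref{ident} shows that such an LST must be meromorphic on the Riemann sphere with the origin removed. We have not determined which of these remaining distributions are exceptional.

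\end{document}
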